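# THE EMPIRICAL PROCESS AS A BEST APPROXIMATION TO THE BROWNIAN BRIDGE

Claude

*Autonomous unpublished manuscript*

> For each $n$, the uniform empirical process $\alpha_n$ can be coupled with a Brownian bridge $B_n$ so that, with probability $1-O(n^{-c})$, no configuration of $n$ points has an empirical process closer to $B_n$ in the supremum norm than $\alpha_n$ is. The error of this optimal coupling is an explicit functional of the local oscillations of the bridge. It equals $n^{-1/2}(\frac14\ln n+O_P(1))$, and we find its limit law.

*Key words and phrases:* Empirical process, strong approximation, optimal coupling, oscillation, Gumbel law.

## 0. Introduction and Main Results

Let $F_n$ be the empirical distribution function (d.f.) of $n$ independent uniform variables on $[0,1]$, and put
$$\alpha_n(t)=n^{1/2}(F_n(t)-t).$$
We write $\|\cdot\|$ for the supremum norm.

Stute (1982) proved that the oscillation modulus of $\alpha_n$ over intervals of length $a_n$ behaves like that of a Brownian bridge, under growth conditions which include $na_n/\ln a_n^{-1}\to\infty$. At lengths of order $(\ln n)/n$ the process is "locally Poisson", and the two moduli differ (Mason, Shorack and Wellner (1983)).

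Stute contrasts direct estimates of oscillations with those deduced from a strong approximation. This paper goes in the opposite direction. We show that the error of the best strong approximation is determined exactly by a single oscillation at the locally Poisson scale.

Komlós, Major and Tusnády (1975) constructed bridges $B_n$ with $n^{1/2}\|\alpha_n-B_n\|=O_P(\ln n)$. The order is optimal, by a comparison of increments in the manner of Bártfai (1966); see Csörgő and Révész (1981), Section 4.4. Bretagnolle and Massart (1989) obtained the explicit bound $12\ln n+O_P(1)$. For other approaches see Chatterjee (2012) and Krishnapur (2020). The closest earlier work is the preprint [20]. It derives the lower bound $(\frac14-o(1))\ln n$ from the monotonicity of $F_n$. It also shows that $\frac14$ is the first-order constant in the relaxed problem of approximating the bridge by means of an arbitrary d.f.

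Let us keep the constraint of having $n$ points, but choose the points after seeing the bridge. Put
$$D_n(B)=\inf_G\ \sup_t\,|n^{1/2}(G(t)-t)-B(t)|,$$
where $G$ runs through the empirical d.f.'s of all $n$-tuples in $[0,1]$. For a continuous function $y$ on an interval, put
$$\Delta(y)=\sup_{s\le t}\ \min_{k\in\mathbb Z}\ \max\{y(s)-k,\ k-y(t)\}.$$
Every nondecreasing integer-valued $N$ satisfies $\|N-y\|\ge\Delta(y)$, as one sees by taking $k=N(s)$. Hence, with $Y_n(t)=t+n^{1/2}B_n(t/n)$ for $0\le t\le n$, every coupling obeys
$$n^{1/2}\|\alpha_n-B_n\|\ \ge\ n^{1/2}D_n(B_n)\ \ge\ \Delta(Y_n).\tag{0.1}$$
These bounds ignore the requirement that the points be independent and uniform. Our main result is that this requirement costs nothing.

**THEOREM 0.1.** *There is a constant $c>0$, and for each $n$ a coupling of $\alpha_n$ with a Brownian bridge $B_n$, such that*
$$\mathbb P\big(n^{1/2}\|\alpha_n-B_n\|=n^{1/2}D_n(B_n)=\Delta(Y_n)\big)=1-O(n^{-c}).$$

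This identifies the distribution of the smallest attainable error.

**THEOREM 0.2.** *For these couplings and some $c>0$, uniformly in $x\in\mathbb R$,*
$$\mathbb P\big(n^{1/2}\|\alpha_n-B_n\|\le\tfrac14\ln n+x\big)=\exp\{-(e^2-1)e^{-4x}\}+O(n^{-c}).$$
*For arbitrary couplings the same relation holds with "$\le$" in place of "$=$".*

The Poisson process has the same properties (Theorem 5.3). The couplings are built for each $n$ separately, so nothing is asserted about approximation by a Kiefer process. The exponent $c$ is small, and we do not compute it.

Section 1 collects auxiliary facts, and the proof then has three parts.

Sections 2 and 3 treat lengths above a large multiple of $(\ln n)/n$. There the obstacle is skewness, which accumulates over about $\ln n$ scales. We must keep its total effect below $\kappa\ln n$ for some $\kappa$ strictly less than $\frac14$. Bohman's (1963) inequality, used by Stute for his lower bound, says that Poisson and normal variables are ordered up to a unit shift. Lemma 2.1 supplies a correction for skewness which is one-sided in a similar sense. Mixing it with its mirror image allows us to steer the accumulated error.

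Section 4 treats the locally Poisson scale, for a bridge conditioned to have no deep falls. Section 5 restores the deep falls and places a gap of the sample opposite each of them, at the best possible level. A sample has so many gaps of this length that the extra ones cannot be detected in total variation.

Several devices are borrowed. Lemma 3.1 combines the dyadic scheme of Komlós, Major and Tusnády with the rule of Metropolis et al. (1953). Reducing a transport problem to a divergence equation is familiar from random matching (Ambrosio, Stra and Trevisan (2019)). The minimizer in Lemma 1.4 is the classical taut string (see Lifshits and Setterqvist (2015)). The second moment argument in Section 5 is standard in signal detection (Ingster and Suslina (2003)).

## 1. Four Auxiliary Lemmas

The letters $C,c$ denote positive constants, and $[x]$ is the integer nearest to $x$. Couplings are concatenated by gluing, and those which depend on a parameter are chosen measurably.

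An event holds *with high probability* (w.h.p.) if its probability is $1-O(n^{-c})$. Here $c$ may depend on parameters which are kept fixed. The inequalities of Cauchy–Schwarz and Markov give the following rule.

(1.1) If $U_\theta\le a$ w.h.p. and $\mathbb E(U_\theta-a)_+^2\le(\ln n)^C$, uniformly in $\theta$, then any fixed average of the $U_\theta$ is at most $a+1$ w.h.p.

**LEMMA 1.1.** *Let $\gamma$ be standard normal and $\nu$ a positive integer. There are independent variables $K$ and $U$, both functions of $\gamma$, with $K$ binomial $(\nu,\frac12)$ and $U$ uniform on $[-\frac12,\frac12]$, such that for $\nu\ge C$ and $|\gamma|\le\nu^{1/2}/2$,*
$$|K+U-\tfrac12\nu-\tfrac12\nu^{1/2}\gamma|\le C\nu^{-1/2}(\ln\nu+|\gamma|^3).$$

PROOF. Let $K$ be the quantile transform of $G=\frac12\nu+\frac12\nu^{1/2}\gamma$, so that $K=j$ if $\beta_j<G\le\beta_{j+1}$. Carter and Pollard (2004), inequality (5) and the display after it, give
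$$|\beta_j-j+\tfrac12|\le C(\nu^{-1/2}\ln\nu+\nu^{-2}|j-\nu/2|^3),\qquad 1\le j\le\nu,$$
and $|K-\nu/2|\le C+|G-\nu/2|$. Let $U+\frac12$ be the conditional d.f. of $G$ given $K$, evaluated at $G$.

If the asserted bound exceeds 1, it follows at once. Otherwise $(\beta_K,\beta_{K+1}]$ has bounded length, and the logarithm of the density of $G$ varies on it by $O(\nu^{-1/2}(1+|\gamma|))$. The assertion follows again. □

**LEMMA 1.2.** *Let $K$ be binomial or Poisson with mean $\mu$ and variance $s^2$, and let $G$ be normal with mean $\mu'$ and variance $s'^2$. The total variation distance between $K$ and $[G]$ is at most*
$$C\{(1+|\mu-\mu'|)/s+|s'^2/s^2-1|\}.$$

For equal moments see Chen, Goldstein and Shao (2011), Theorem 7.1; the Poisson case follows by a limit. The general case follows by comparing two normal laws.

The next lemma is the stationary case of Theorem 8.2.1 in Ambrosio, Gigli and Savaré (2008).

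**LEMMA 1.3.** *Let $\xi$ be standard normal in a Euclidean space. Let $w$ be a Borel vector field with $\mathbb E|w(\xi)|^2<\infty$ and $\mathbb E\langle w,\nabla\phi\rangle(\xi)=0$ for all smooth $\phi$ of compact support. Then there is a random absolutely continuous curve $(\xi_s)_{0\le s\le1}$ with $\dot\xi_s=w(\xi_s)$ a.e., such that each $\xi_s$ has the law of $\xi$.*

A *polygon* is a continuous function which is linear between the points of a given finite grid. A *fall* of $y$ is a difference $y(s)-y(t)$ with $s\le t$. With $\eta(v)=v\ln v-v+1$, the Gaussian and Poisson *energies* are
$$I_G(y)=\tfrac12\int(y'-1)^2,\qquad I_P(y)=\int\eta(y').$$
The second is infinite unless $y$ is nondecreasing. Since $(v+t)^2/(2t)\ge2v$, we have:

(1.2) A fall of size $v$ forces $I_G(y)\ge2v$. Equality requires slope $-1$ during the fall and slope $1$ elsewhere.

**LEMMA 1.4.** *Let $y$ be a polygon whose falls are at most $2d$. Let $z$ minimize $I_G$ among the polygons with $\|z-y\|\le d$. Then $z$ is nondecreasing, and*

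(i) *$I_G(z)\le I_P(y)$ if $d\ge I_P(y)/6$;*

(ii) *$I_P(z)\le I_G(y)$ if $d\ge0.24\,I_G(y)$.*

PROOF. Put $\theta=z'-1$, extended by zero outside the interval, and $v=\int\theta^2$. By minimality, $\theta$ jumps upwards only where $z=y+d$, and downwards only where $z=y-d$. If $\min\theta<-1$, then $y$ falls by more than $2d$ across a maximal interval on which $\theta$ is minimal. So $z$ is nondecreasing. Summation by parts gives
$$\int\theta\,(y'-1)=v+d\cdot(\text{total variation of }\theta)\ge v+2d\|\theta\|.\tag{1.3}$$

(i) Let $E=I_P(y)$. For $0<\lambda<3/\|\theta\|$,
$$\lambda\theta(y'-1)\le\eta(y')+e^{\lambda\theta}-1-\lambda\theta\le\eta(y')+\frac{\lambda^2\theta^2}{2(1-\lambda\|\theta\|/3)}.$$
Integrating and optimizing over $\lambda$ bounds the left side of (1.3) by $(2Ev)^{1/2}+E\|\theta\|/3$. Hence $v\le2E$.

(ii) Let $E=I_G(y)>0$, $s=\max\theta_-\le1$ and $\vartheta=(v/2E)^{1/2}$. By (1.3) and Cauchy–Schwarz,
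$$\vartheta(1-\vartheta)\ge0.24\,s.\tag{1.4}$$
The function $\eta(1+x)/x^2$ decreases. So $I_P(z)\le E\vartheta^2w^2$, where $w=(2\eta(1-s))^{1/2}/s\in[1,\sqrt2]$, and $w=1$ if $s=0$.

Write $\eta=\eta(1-s)=\sum_{i\ge2}s^i/(i(i-1))$. Then
$$(s+0.48\eta)^2-2\eta\ \ge\ 0.96\,s\eta+0.0576\,s^4-(2\eta-s^2).$$
The right side is a power series beginning at order 3. Its coefficients up to order $j$ add up to
$$0.96\Big(1-\frac1{j-1}\Big)+0.0576\cdot1_{\{j\ge4\}}-1+\frac2j>0.$$
By Abel summation it is nonnegative on $[0,1]$. This says that $w^{-1}(1-w^{-1})\le0.24\,s$. As $w^{-1}>\frac12$, comparison with (1.4) gives $\vartheta w\le1$. □

## 2. A Correction for Skewness

Define $a,b>0$ by
$$a+b=\sigma:=\frac{25}{8\sqrt{161}}=0.2462\ldots,\qquad a-b=\frac5{24}.$$
Then $ab=(4\sigma/15)^2$. It is essential below that $\sigma<\frac14$. Let $A$ be the symmetric kernel given, for $s,t>0$, by
$$A(-s,-t)=a\,\frac{(s\wedge t)^{3/2}}{(s\vee t)^{5/2}},\qquad A(s,t)=b\,\frac{(s\wedge t)^{3/2}}{(s\vee t)^{5/2}},\qquad A(-s,t)=\frac{a\,s\,t^{3/2}+b\,t\,s^{3/2}}{(s+t)^{7/2}}.$$
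For $f\in L^2(\mathbb R)$ put
$$Q_x(f)=\iint A(s,t)f(x+s)f(x+t)\,ds\,dt,\qquad H_x(f)=\int_{\mathbb R}\Big(\frac1s\int_x^{x+s}f\Big)^2ds.$$

**LEMMA 2.1.** (i) *$0\le Q_x(f)\le\min\{\sigma\|f\|_2^2,\ H_x(f)\}$.*

(ii) *If $f$ is a step function of compact support, then $\int f(x)\,d_xQ_x(f)=\frac16\int f^3$.*

(iii) *Take $D$ consecutive intervals of equal length, and let $x$ be one of their endpoints. If $\zeta$ is standard normal in a subspace of the span of their indicators, then $\mathbb EQ_x(\zeta)\le\sigma(\ln D+2)$.*

PROOF. (i) Represent $f$ isometrically by the two functions $\alpha\mapsto e^{\alpha/2}f(x\mp e^\alpha)$. Then $Q_x$ becomes a $2\times2$ convolution form. Its diagonal kernels are $ae^{-2|\alpha|}$ and $be^{-2|\alpha|}$. Its off-diagonal kernel is $aw^{3/2}(1-w)^2+bw^2(1-w)^{3/2}$, where $w=e^\alpha/(1+e^\alpha)$. The three Fourier transforms are
$$\frac{4a}{4+\tau^2},\qquad\frac{4b}{4+\tau^2},\qquad a\,\mathrm B(\tfrac32+i\tau,2-i\tau)+b\,\mathrm B(2+i\tau,\tfrac32-i\tau),$$
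with $\mathrm B$ the beta function.

We have $\mathrm B(\frac32,2)=\frac4{15}$. The product formula for $\Gamma$ gives $|\Gamma(p+i\tau)|\le\Gamma(p)(1+\tau^2/p^2)^{-1/2}$ for $p>0$. So the third transform has modulus at most $\frac{4\sigma}{15}\cdot\frac4{4+\tau^2}$. The multiplier matrix is therefore nonnegative definite, with trace $4\sigma/(4+\tau^2)$. This is at most $\sigma$. It is also at most $(\frac14+\tau^2)^{-1}$, the multiplier of $H_x$.

(ii) By (i), $Q_x(f)$ is jointly continuous in $(x,f)$. By mollification it therefore suffices to compute $-\int f'(x)Q_x(f)\,dx$ for smooth $f$ of compact support.

For $x_1<x_2<x_3$, let $A_i$ be the kernel centred at $x_i$ and evaluated at the other two points. Our integral equals
$$-2\int_{x_1<x_2<x_3}\sum_iA_i\,\partial_i\{f(x_1)f(x_2)f(x_3)\}.$$
Use the coordinates $y=x_2$, $d=x_3-x_1$ and $w=(x_2-x_1)/d$, with Jacobian $d$. Then
$$A_1=bw^{3/2}/d,\qquad A_3=a(1-w)^{3/2}/d,\qquad A_2=(1-w)A_1+wA_3.$$
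Hence $\sum A_i\partial_i=A_2\partial_y+(A_3-A_1)\partial_d$. The first term integrates to zero. The second gives
$$2\int_0^1\big(a(1-w)^{3/2}-bw^{3/2}\big)\,dw\int f^3=\tfrac45(a-b)\int f^3=\tfrac16\int f^3.$$

(iii) By homogeneity the intervals may be given unit length, and by positivity we may take the whole span. The first interval to the left of $x$ contributes $\frac45a$ to the trace, and the $j$th at most $a/(j-1)$. The same holds on the right with $b$. □

Let $Q^*$ be the mirror image of $Q$, obtained by exchanging $a$ and $b$. It satisfies (i) and (iii), and (ii) with $-\frac16$.

Now let $L=\ln n$ and $m=2^q\le n$. Consider the subspace of $L^2[0,m]$ of functions which have integral zero and are constant on each unit interval. Let $\xi$ be standard normal in this space, and let $\bar\xi_I$ be its mean over an interval $I$.

A *field* is a map $V$ from $\xi$ to polygons on the integer grid with $V(0)=V(m)$. Its derivative $V'$ is a vector field on our space. Its *divergence* $\delta V$ is defined by $\mathbb E\langle V',\nabla\phi\rangle=\mathbb E(\phi\,\delta V)$ for test functions $\phi$.

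We write $:\!p\!:$ for the Wick ordering of a homogeneous polynomial $p$, that is, its projection on the Hermite polynomials of the same degree. If $V'=\;:\!w\!:$ with $w$ homogeneous, then $\delta V=\;:\!\langle\xi,w\rangle\!:$.

Consider any nested sequence of partitions, starting with $[0,m]$ and ending with the unit intervals. For a cell $I$ which is subdivided, let $\zeta_I$ equal $\bar\xi_J-\bar\xi_I$ on each child $J$ of $I$, and zero outside $I$. Let $Z_I$ be the primitive of $\zeta_I$ which vanishes outside $I$. The $\zeta_I$ are standard normal in mutually orthogonal subspaces, and
$$\int\xi^3=\sum_I\Big(\int\zeta_I^3+3\bar\xi_I\int\zeta_I^2\Big).\tag{2.1}$$
For the dyadic partitions $\int\zeta_I^3=0$. Consequently the field
$$V_0=\tfrac12\sum_{I\text{ dyadic}}\bar\xi_IZ_I$$
has divergence $\frac16:\!\int\xi^3\!:$. We shall see that $V_0$ is the main error term of the dyadic coupling.

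**LEMMA 2.2.** *W.h.p., $\|V_0\|\le CL$. There is a field $V$ with $V(0)=0$ and $\delta V=\delta V_0$ such that $\|V\|\le0.247L$ w.h.p. Each moment of $\|V\|$ and of $\|V_0\|$ is bounded by a power of $L$.*

PROOF. Fix $\varepsilon>0$ and an integer $k$. The constants $C$ will not depend on them.

Identify $0$ with $m$. A *tree* is given by a shift $z\in\{0,\dots,m-1\}$ and a residue class modulo $k$. Let $m=t_0>t_1>\dots>t_g=1$, where the intermediate terms are the numbers $2^i$ with $0<i<q$ and $i$ in the class. Thus $g\le2L/k$ for large $n$. The cells of generation $j$ are the arcs $z+[it_j,(i+1)t_j]$. When $Q$ is applied to $\zeta_I$, the arc $I$ is regarded as an interval of the line. We write Av for the average over all trees.

*Step 1: one field for each tree.* At the endpoints $x$ of the children of $I$ put
$$P_I(x)=\lambda_I\{Q_x(\zeta_I)-\mathbb EQ_x(\zeta_I)\}-(1-\lambda_I)\{Q^*_x(\zeta_I)-\mathbb EQ^*_x(\zeta_I)\},$$
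and interpolate linearly. The weight $\lambda_I\in[0,1]$ will depend on earlier generations only. On $I$ put
$$V_I=P_I-(\text{chord of }P_I)+\tfrac12\bar\xi_IZ_I,$$
and put $V_I=0$ elsewhere.

The derivative $V_I'$ lies in the subspace of $\zeta_I$, and neither $\lambda_I$ nor $\bar\xi_I$ depends on $\zeta_I$. By Lemma 2.1(ii),
$$\delta V_I=\tfrac16:\!\textstyle\int\zeta_I^3\!:+\,\tfrac12\bar\xi_I:\!\int\zeta_I^2\!:.$$
By (2.1), $V^{\rm tree}=\sum_IV_I$ has the same divergence as $V_0$. So does
$$V=\mathrm{Av}\,\{V^{\rm tree}-V^{\rm tree}(0)\}.$$
For fixed $k$ we have $\|V^{\rm tree}\|=O(L(1+\max_I|I|\bar\xi_I^2))$, and likewise for $V_0$. This gives the moment bounds.

*Step 2: the weights.* Let $I_j=I_j(x)$ be the cell of generation $j$ containing $x$, taken half-open. Put
$$S_j(x)=\sum_{i<j}P_{I_i}(x),\qquad R_j=\sigma\{\ln(m/t_j)+2j\}+\varepsilon L.$$
For $I$ of generation $j$, let $\mu_I$ be the value of $S_j$ at the midpoint of $I$, truncated to $[-R_j,R_j]$. We choose
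$$\lambda_I=\frac12-\frac{\mu_I}{2R_j}.$$

The seminorm $Q_x^{1/2}$ is $\sigma^{1/2}$-Lipschitz. By Gaussian concentration and Lemma 2.1(iii),
$$\mathbb P(Q_x(\zeta_I)>2R_j)\le e^{-R_j/\sigma+o(L)}\le(t_j/m)\,n^{-4\varepsilon+o(1)}.$$
Thus, for a given tree, w.h.p. all the values of $Q$ and $Q^*$ used in generation $j$ lie in $[0,2R_j]$, for every $j$. On this event Lemma 2.1(iii) yields
$$|\mu_I+P_I(x)|\le R_j+\sigma\{\ln(t_j/t_{j+1})+2\}=R_{j+1}.$$
It follows that
$$(|S_{j+1}(x)|-R_{j+1})_+\le(|S_j(x)|-R_j)_++\operatorname{osc}_{I_j}S_j.$$
Since $P_{I_{j-1}}$ is affine on $I_j$, summation gives
$$|S_g(x)|\le R_g+2\sum_{j=1}^{g-1}\operatorname{osc}_{I_j}P_{I_{j-1}}.\tag{2.2}$$

At the single point $0$ there is a better bound. Given the earlier generations, $P_{I_j}(0)$ is a centred quadratic form. Its operator norm is at most $\frac14$, and its squared Hilbert–Schmidt norm is at most $Ck$. Hence $\mathbb Ee^{\theta S_g(0)}\le e^{C\theta^2L}$ for $|\theta|\le1$, and $|S_g(0)|\le\varepsilon L$ w.h.p.

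The root cell $I_0$ has $\bar\xi_{I_0}=0$, and w.h.p. $\|P_{I_0}\|\le\|\zeta_{I_0}\|_2^2+Ck\le\varepsilon L$. Altogether, for each tree, w.h.p. and for all $x$,
$$|V^{\rm tree}(x)-V^{\rm tree}(0)|\le R_g+3\varepsilon L+\mathcal R(x)+\mathcal R(0),\tag{2.3}$$
where
$$\mathcal R(x)=\sum_{j=1}^{g-1}\Big(\max_{\partial I_j}|P_{I_j}|+|\bar\xi_{I_j}|\,\|Z_{I_j}\|+2\operatorname{osc}_{I_j}P_{I_{j-1}}\Big).$$

*Step 3: the remainder.* Since $\mathcal R$ is constant on unit intervals, let $x$ be the midpoint of one. For $1\le j<g$ write $I=I_j$, $t=t_j$ and $J=I_{j-1}$, and let $y<y'$ be the endpoints of $I$. Let $d_j^2$ be the sum of the squares of the following quantities:

(A) $Q_y(\zeta_I)^{1/2}-(\mathbb EQ_y(\zeta_I))^{1/2}$, also with $y'$ for $y$ and with $Q^*$ for $Q$;

(B) $t^{1/2}|\bar\xi_I|+t^{-1/2}\|Z_I\|$;

(C) $H_y(\zeta_J(\cdot+t)-\zeta_J)^{1/2}$;

(D) $k^{-1/2}Q_y(\zeta_J)^{1/2}$, also with $Q^*$ for $Q$.

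Let $\zeta^{(i)}$ be the value of $\zeta_J$ on $I+it$. The integral of $\zeta_J(\cdot+t)-\zeta_J$ from $y$ to $y+it$ is $t(\zeta^{(i)}-\zeta^{(0)})$. So the square of (C) is at most
$$Ct\sum_i\frac{(\zeta^{(i)})^2}{1+i^2}.\tag{2.4}$$
Hence $\mathbb Ed_j^2\le C$. For (A) this is Gaussian concentration, and for (D) it is Lemma 2.1(iii).

By Lemma 2.1(i), the quantity (C) bounds $|Q_{y'}(\zeta_J)^{1/2}-Q_y(\zeta_J)^{1/2}|$, and likewise for $Q^*$. Factoring differences of squares, we obtain
$$\mathcal R(x)\le Ck^{1/2}\sum_j(1+d_j^2).\tag{2.5}$$

Put $\Phi(\xi)=(\mathrm{Av}\sum_jd_j^2)^{1/2}$, so that $\mathbb E\Phi^2\le CL/k$. We claim that $\Phi$ is $Ck^{-1/2}$-Lipschitz.

If $\xi$ changes by $f$, each of (A)–(D) changes by at most the corresponding seminorm of $f$. We therefore estimate these seminorms with $f$ in place of $\xi$. The squares of (D) add up to at most $C\|f\|_2^2/k$, by orthogonality. For the others, note that each dyadic length $t$ with $1<t<m$ occurs in a fraction $1/k$ of the trees. It suffices to show that their squares, averaged over the shift and summed over all such $t$, are at most $C\|f\|_2^2$.

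Let $f^\#$ be the uncentred Hardy–Littlewood maximal function of the periodic function $f$. Over a period, $\|f^\#\|_2\le C\|f\|_2$. By (2.4), the squares of (B) and (C) are at most
$$C\int_{t\le|s|\le2m}(t/s)^2f^\#(x+s)^2\,ds,$$
and these integrals have the required sum.

For (A), observe that for $0<s\le t$,
$$\frac{|Z_I(y+s)|}s\le C\sup_{s\le s'\le t}\frac1{s'}\int_y^{y+s'}|f|.$$
The right side is at most $Cf^\#(y+\frac12)$. If $s\ge x-y$, it is also at most $Cf^\#(x+s)$. Since $Q_y\le H_y$,
$$Q_y(\zeta_I)\le C(x-y)f^\#(y+\tfrac12)^2+C\int_{x-y}^tf^\#(x+s)^2\,ds.$$
Under the shift, $y$ is uniform on the $t$ integers with $0<x-y<t$. Averaging and summing over $t$ gives at most
$$C\sum_yf^\#(y+\tfrac12)^2+C\|f^\#\|_2^2\le C\|f\|_2^2.$$
The endpoint $y'$ and the form $Q^*$ are treated in the same way. This proves the claim.

By concentration, $\Phi^2\le CL/k$ outside probability $n^{-2}$. By (2.5), $\max_x\mathrm{Av}\,\mathcal R(x)\le CLk^{-1/2}$ w.h.p. Applying (1.1) to (2.3), we find that w.h.p.
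$$\|V\|\le(\sigma+5\varepsilon+Ck^{-1/2})L.$$
Now take $\varepsilon$ small and $k$ large.

Finally, $|V_0(x)|$ is at most the sum of the squares of (B) over the dyadic intervals containing $x$. The square root of this sum is $C$-Lipschitz and has second moment at most $CL$. Hence $\|V_0\|\le CL$ w.h.p. □

## 3. Approximation on a Coarse Grid

Put $N(t)=nF_n(t/n)$. Divide $[0,n]$ into $m=2^q$ intervals of length $\ell\ge ML$, where $M$ is a large constant. At the grid points,
$$B(x\ell)=\ell^{1/2}\int_0^x\xi$$
is a Brownian bridge of duration $n$. The usual dyadic scheme makes a rounding error at each of its levels. The next lemma removes most of these errors.

**LEMMA 3.1.** *For every fixed integer $k$, the process $N$ can be constructed so that w.h.p.*
$$\max_{x=0,\dots,m}|N(x\ell)-x\ell-B(x\ell)-V_0(x)|\le CL(k^{-1}+M^{-1/2}),$$
*with an absolute constant $C$.*

PROOF. For a dyadic $I\subset[0,n]$ let $\tau_I$ be the tent of height 1 on $I$, and let $B(I)$ be the increment of $B$. In this time scale, with independent standard normal $\gamma_I$,
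$$B=\sum_{|I|>\ell}\tfrac12|I|^{1/2}\gamma_I\tau_I,\qquad V_0=\sum_{|I|>\ell}\tfrac14|I|^{-1/2}B(I)\gamma_I\tau_I.$$
Proceed from long intervals to short ones. If $I$ has received $\nu_I$ points, apply Lemma 1.1 to $\gamma_I$ to get $K_I$ and $U_I$, and give $K_I$ points to the left half of $I$.

Group the levels with $|I|\ge L^4$ into batches of $k$. This leaves $O(\ln L+k)$ levels at the bottom. After each batch make the following correction, separately in each interval with which the batch began.

Suppose this interval has $\nu$ points. The vector $\mathbf n$ of cumulative counts at its $2^k-1$ new grid points has a multinomial law $\pi$. The vector $\mathbf d$ of the values of $[\sum U_I\tau_I]$ at these points, the sum being over the batch, is symmetric and independent of $\mathbf n$. Replace $\mathbf n$ by $\mathbf n+\mathbf d$ with probability $1\wedge\pi(\mathbf n+\mathbf d)/\pi(\mathbf n)$. This Metropolis step preserves $\pi$, so $N$ has the correct law on the grid.

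A unit shift of one coordinate changes $\pi$ by $O_k(\nu^{-1/2})$ in total variation. So the conditional probability of a rejection is $O_k(L^{-2})$ whenever $\nu\ge L^4/2$. A union bound shows that w.h.p. no branch of the dyadic tree has more than $L/k^2$ such rejections. Also, w.h.p. and for all $I$,
$$|\gamma_I|\le3L^{1/2},\qquad|B(I)|\le3(L|I|)^{1/2},\qquad|\nu_I-|I||\le3(L|I|)^{1/2}.$$

Assume that all these events occur. An accepted correction differs from $\sum U_I\tau_I$ by at most $\frac12$, and a rejected one by at most $k/2$. Hence, on the grid,
$$N(t)-t=\sum_I(K_I+U_I-\tfrac12\nu_I)\tau_I(t)+O(L/k).$$
By Lemma 1.1 the coefficient of $\tau_I$ is $\frac12\nu_I^{1/2}\gamma_I+O(L^{3/2}|I|^{-1/2})$.

The numbers $e_I=\nu_I-|I|-B(I)$ satisfy $|e_J|\le\frac12|e_I|+CL$ when $J$ is a half of $I$. So $|e_I|\le CL$, and
$$\nu_I^{1/2}=|I|^{1/2}+\tfrac12|I|^{-1/2}B(I)+O(L|I|^{-1/2}).$$
Along any branch the errors add up to $O(L^{3/2}\ell^{-1/2})=O(LM^{-1/2})$. □

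**THEOREM 3.2.** *There is a constant $M_0$, and for each $n$ a coupling, such that w.h.p. $n^{1/2}|\alpha_n-B_n|\le0.248\ln n$ on every dyadic grid of $[0,1]$ with mesh at least $M_0(\ln n)/n$.*

PROOF. It suffices to treat the finest such grid. By Lemma 2.2, Lemma 1.3 applies to $w=\ell^{-1/2}(V_0-V)'$. Let $B^{(s)}$ be the bridge belonging to $\xi_s$, and construct $N$ from $\xi_0$ as in Lemma 3.1. Then
$$B^{(0)}+V_0(\xi_0)-B^{(1)}=\int_0^1V(\xi_s)\,ds+\int_0^1\{V_0(\xi_0)-V_0(\xi_s)\}\,ds.\tag{3.1}$$

Put $\Xi=\max|I|^{1/2}|\bar\xi_I|$, over the dyadic subintervals of $[0,m]$. Then $\Xi\le CL^{1/2}$ w.h.p., and $\|Z_I\|\le C\Xi|I|^{1/2}$. Differentiating $\bar\xi_IZ_I$ along the curve and summing a geometric series gives
$$\Big\|\frac d{ds}V_0(\xi_s)\Big\|\le C\ell^{-1/2}\,\Xi(\xi_s)\,\|(V_0-V)(\xi_s)\|.$$
For each $s$ the right side is at most $CLM^{-1/2}$ w.h.p. By (1.1), the norm of (3.1) is w.h.p. at most $(0.247+CM^{-1/2})L+2$.

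Take $k$ and $M=M_0$ large in Lemma 3.1. Complete $N$ and $B^{(1)}$ between the grid points according to their conditional laws. □

## 4. The Locally Poisson Scale

We shall need some freedom at the endpoints. A *block* consists of a length $T$, an integer $\nu$ and real numbers $y_0,y_1$ with
$$|y_0|\le\tfrac12,\qquad|y_1-\nu|\le\tfrac12,\qquad|\nu-T|\le(T\ln T)^{1/2}.$$
Let $N$ be the counting function of $\nu$ independent uniform points in $[0,T]$. Let $Y$ be a Brownian bridge from $y_0$ to $y_1$ on $[0,T]$. From here through Theorem 5.1, $L=\ln T$, "w.h.p." refers to $T$, and all estimates are uniform over blocks.

Any coupling of $\alpha_\nu$ with a standard bridge $B^\circ$ yields a coupling of $N$ and $Y$ with
$$|N(t)-Y(t)|\le\nu^{1/2}|(\alpha_\nu-B^\circ)(t/T)|+|\nu^{1/2}-T^{1/2}|\,\|B^\circ\|+\max(|y_0|,|y_1-\nu|).\tag{4.1}$$
For every $\delta>0$ the middle term is at most $\delta L$ w.h.p.

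*We now divide time and space by $L$*, keeping the names $N$ and $Y$. The *coarse grid* is a dyadic subdivision of $[0,T/L]$ with mesh $M\in[M_1,2M_1]$, where $M_1=\max(2M_0,30)$. Its intervals are called *cells*. By Theorem 3.2 and (4.1) there is a coupling with
$$|N-Y|\le0.249\quad\text{on the coarse grid}\tag{4.2}$$
w.h.p., the exponent being an absolute constant.

Fix $\frac14<r<\frac13$ and $0<\varepsilon<\frac1{100}$. The *fine grid* is a dyadic refinement with mesh in $[h,2h]$. We choose $h=h(\varepsilon)$ so small that, outside probability $T^{-1}$, $Y$ oscillates by at most $\varepsilon$ on each fine interval.

The normal tail bound gives
$$\mathbb P(Y(s)-Y(t)>2r)\le T^{-(1+o(1))\max\{4r,\,(t-s)/2\}},\qquad s<t.\tag{4.3}$$
So the event $\mathcal F$ that $Y$ has a fall exceeding $2r$ on the fine grid has probability
$$p\le T^{1-4r+o(1)}.$$
Let $Y^0$ be $Y$ conditioned on the complement of $\mathcal F$. Let $\vartheta$ be the total variation distance between the laws of $Y$ and $Y^0$ on the coarse grid.

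**THEOREM 4.1.** *There is an absolute constant $c_0>0$ such that, for all $r,\varepsilon$ as above and all sufficiently large $T$, some coupling satisfies*
$$\mathbb P(\|N-Y^0\|>r+5\varepsilon)\le T^{-c_0}+\vartheta.$$

Until the end of its proof, we replace both paths by their polygons on the fine grid. A polygon is *feasible* for $N$ if it is nondecreasing, and feasible for $Y^0$ if its falls are at most $2r$. Both feasible sets are convex. They are preserved if a piece of the polygon is replaced by its chord, or by any nondecreasing piece with the same endpoints.

Put $u=1.04$, so that $0.24u<r$. Let $Z$ be $N$ or $Y^0$, and let $I$ be $I_P$ or $I_G$ accordingly. For a grid interval $W$ of bounded length, write $I(z;W)$ for the energy on $W$, and put
$$J(z;W)=I(z;W)-I(\text{chord of }z;W).$$
Let $\mu$ be the conditional law of $Z$ given its values outside the interior of $W$. The following hold uniformly over the conditions whose chord has energy at most $u$.

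(a) $\mu(J\ge v)\le T^{-v+o(1)}$ for $0\le v\le u$.

(b) Let $z$ be feasible, compatible with the condition, and such that $I(z;W)\le u$. For fixed $\tau>0$, the polygons within $\tau$ of $z$ on which $J\le J(z;W)+\tau$ have $\mu$-measure at least $T^{-J(z;W)-o(1)}$.

For $N$ this is the method of types (Dembo and Zeitouni (1998), Section 2.1). There are $T^{o(1)}$ possible polygons, and each has probability $T^{-J+o(1)}$.

For $Y^0$, the law $\mu$ has a density proportional to $T^{-J}$ on the feasible set. The outside values confine the inside values to an interval of length at least $2r$, which contains the two end values. So the feasible set contains a cube of side $2r$ at bounded distance from the chord. By convexity it contains a cube of side $2r/L$ within $O(1/L)$ of $z$. This gives (b). Taking for $z$ the chord shows that the normalizing constant is $T^{o(1)}$, which gives (a).

Chernoff's bound also gives the unconditional estimate

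(c) $\mathbb P(I(\text{chord of }Z;W)\ge v)\le T^{-v+o(1)}$ for $0\le v\le u$.

The next lemma says that a local change which respects these rough estimates can be undone by a small displacement.

**LEMMA 4.2.** *Let $\tilde Z$ be a random feasible polygon which equals $Z$ outside the interior of $W$. Suppose that, uniformly over the conditions whose chord has energy at most $u$, its conditional law $\tilde\mu$ satisfies* (a), *and $\tilde\mu\ge c\mu$ on $\{I\le u\}$. Then for each $\tau>0$ there is a $Z^*$ with the law of $Z$, equal to $\tilde Z$ outside $W$, such that*
$$\mathbb P(\|Z^*-\tilde Z\|>\tau)\le T^{-u+o(1)}.$$

PROOF. Fix such a condition. Let $z_0$ be the chord, and let $\mathcal K$ be the set of feasible polygons with $I\le u$. Write $A^\tau$ for the $\tau$-neighbourhood of $A$.

Suppose that $A\subset\mathcal K$ has distance at least $\tau/2$ from $z_0$. By strict convexity, $v=\inf_AJ$ is bounded away from zero. By (a), both measures give $A$ mass at most $T^{-v+o(1)}$. Move a near-minimizer a small fixed fraction $\kappa$ of the way towards $z_0$. This lowers $J$ by at least $\kappa v$. By (b), both measures give $A^{\tau/2}$ mass at least $T^{-(1-\kappa)v-o(1)}$. Thus for large $T$,
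$$\tilde\mu(A)\le\mu(A^{\tau/2}),\qquad\mu(A)\le\tilde\mu(A^{\tau/2}).$$

Now let $A$ be any closed set. If its distance from $z_0$ is at least $\tau/2$, apply the first inequality to $A\cap\mathcal K$. Otherwise apply the second to $\mathcal K\setminus A^\tau$, whose $\tau/2$-neighbourhood misses $A$. In both cases
$$\tilde\mu(A)\le\mu(A^\tau)+\mu(\mathcal K^c)+\tilde\mu(\mathcal K^c).$$
By Strassen's (1965) theorem the two laws can be coupled within distance $\tau$, outside probability
$$\mu(\mathcal K^c)+\tilde\mu(\mathcal K^c)\le T^{-u+I(z_0;W)+o(1)}.$$
Integrate over the condition and use (c). □

We next let one path, the *leader*, dictate the other, the *follower*. Each is measured by its own energy. Fix a cell $\Gamma$. A polygon is *rough* if it deviates from its chord on $\Gamma$ by more than $\varepsilon$.

Let $\beta$ be a large multiple of $M$. Consider coarse intervals $S$ of bounded length which consist of a *core* containing $\Gamma$ and two end pieces of length $\beta$. A feasible polygon $y$ of the leader is *admissible for $S$* if it is rough, if $I(y;S)\le u$, and if its energy on each end piece is at most $1/\beta$.

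**LEMMA 4.3.** *Let $\beta$, and then $T$, be large enough. Let $y$ be admissible for $S$, and suppose that the follower differs from $y$ by at most $\Theta\le1$ at both ends of $S$. Then there is a nondecreasing polygon $z$ on $S$ which has the follower's end values, lies in the follower's state space, and satisfies*
$$J(z;S)\le J(y;S),\qquad\|z-y\|\le\max\big\{\Theta,\ \min(r,\tfrac14I(y;S))+\varepsilon\big\}+o(1).$$

PROOF. Contract $y$ on $\Gamma$ towards its chord so that it moves by exactly $\varepsilon$. The result $y_1$ is feasible. By strict convexity and compactness, the energy drops by at least some $\gamma>0$ which does not depend on $\beta$.

Put $d=\min(r,\frac14I(y;S))$. The falls of $y_1$ on $S$ are at most $2d$, by feasibility and (1.2). Also $d\ge0.24\,I(y;S)$. So Lemma 1.4, applied to $y_1$ on the core, defines $z$ there, with energy at most $I(y;S)-\gamma$.

On the end pieces let $z-y$ be linear. The slopes of $y$ on these pieces tend to 1 uniformly as $\beta\to\infty$. So $z$ is increasing there and has energy $O(1/\beta)$.

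The chords of $y$ and $z$ over $S$ have slopes $1+O(|S|^{-1/2})$, which differ by at most $2/|S|$. Their respective energies therefore differ by $O(\beta^{-1/2})$. For large $\beta$ these losses total less than $\gamma/2$.

If the follower is $N$, round $z$ down to multiples of $1/L$ at the grid points. This changes $z$ and its energy by $o(1)$. □

PROOF OF THEOREM 4.1. Start from a coupling of $N$ and $Y^0$ which satisfies (4.2) outside probability $O(T^{-c})+\vartheta$.

Let $W$ consist of $\Gamma$ and of coarse intervals of length about $3\beta^2$ on both sides. By the pigeonhole principle, every rough feasible polygon with $I(\cdot\,;W)\le u$ is admissible for some $S\subset W$. To *treat* $\Gamma$, perform the following random move.

1. Toss a fair coin. On heads, choose a leader and an $S\subset W$ uniformly at random. Draw a trial path from the leader's conditional law given its values outside the interior of $S$.

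2. If a trial path has been drawn and is admissible for $S$, it replaces the leader. The follower is then replaced on $S$ by the polygon of Lemma 4.3. If one of the two end differences exceeds 1, the follower is left unchanged instead.

3. In all other cases, each of the two paths which is rough is replaced on $\Gamma$ by its chord.

We check that Lemma 4.2 applies to each of the resulting paths $\tilde Z$. A trial path has the law of its leader. So rule 2 gives $\tilde\mu\ge c\mu$ on the rough part of $\{I\le u\}$. The outcome tails gives the same on the remaining part.

As for (a), accepted trial paths contribute a measure bounded by $\mu$, and passing to a chord does not increase $J$. If $Z$ is replaced as the follower of a trial path $y$, then
$$J(\tilde Z;W)\le J(Z;W)+J(y;S).$$
Conditionally on both old paths, the probability that $y$ is admissible with $J(y;S)\ge v$ is at most $T^{-v+o(1)}$. Dividing the range of $J(Z;W)$ into short intervals now proves (a) for $\tilde\mu$.

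Complete the treatment by applying Lemma 4.2 to both paths. *After each treatment the two marginal laws are again exactly those of $N$ and $Y^0$.*

Treat all cells whose windows $W$ fit into the block. Do this in a bounded number $R$ of rounds, with disjoint windows in each round, and take $\tau=\varepsilon/(3R)$. Some application of Lemma 4.2 fails with probability at most $T^{1-u+o(1)}$.

If none fails and (4.2) held initially, induction shows that after round $j$,
$$|N-Y^0|\le r+\varepsilon+3j\tau\ \text{ on the coarse grid},\qquad|N-Y^0|\le r+3\varepsilon+3j\tau\ \text{ on treated cells}.$$
Indeed, rule 2 extends the first bound to all of $S$, up to $o(1)$. Under rule 3 both paths end within $\varepsilon$ of their chords on $\Gamma$. Lemma 4.2 adds at most $2\tau$.

A bounded number of cells near the ends of the block remain untreated. Only a bounded number of treatments can influence the above bounds on these cells. By (a) and (c), outside probability $T^{-1/2+o(1)}$ all their trial paths have energy at most $\frac12$ on $W$. Lemma 4.3 and the same induction then give $|N-Y^0|\le0.249+\varepsilon$ at the endpoints of the untreated cells. On these cells each final path stays within $0.0005$ of its chord w.h.p., with an exponent depending only on $M_1$. So the error there is at most $r+\varepsilon$.

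Finally, fill in both paths between the fine grid points according to their conditional laws. Since $N$ is monotone, this adds at most $\varepsilon$ to the error, outside probability $2T^{-1}$. None of the exponents in the exceptional probabilities depends on $r$ or $\varepsilon$. □

Since $Y$ and $Y^0$ are at total variation distance $p$, the block with $T=\nu=y_1=n$ and $y_0=0$ gives a first-order statement which we need below.

**COROLLARY 4.4.** *For each $r'>\frac14$ there are couplings with $n^{1/2}\|\alpha_n-B_n\|\le r'\ln n$ w.h.p.*

## 5. The Deepest Falls

Within one block, we now reach the lower bound (0.1) outside an event which is much rarer than a deep fall.

**THEOREM 5.1.** *Let $0<4\rho-1<\min(c_0,\frac1{10})$. There is a $c>0$ such that every block admits a coupling for which, in the original units,*
$$\mathbb P\big(\|N-Y\|>\max\{\rho\ln T,\ \Delta(Y)\}\big)=O(T^{1-4\rho-c}).$$

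PROOF. We use the rescaled units of Section 4. Put $\delta=(\rho-\frac14)/8$ and $r=\rho-5\varepsilon$, where $\varepsilon$ is small. Call a quantity *negligible* if it is $O(T^{1-4\rho-c})$ for some $c>0$. A term $T^{1-4r-c'}$ is negligible for small $\varepsilon$, provided that $c'>0$ does not depend on $\varepsilon$.

By the *free laws* we mean those of a unit Poisson process and of a Brownian motion with drift 1, rescaled in the same way. The explicit Poisson and normal densities give the following fact.

(5.1) On a union of two intervals of bounded length, the increments of $N$, or of $Y$, have density $1+O(T^{-1/3})$ with respect to the free law, as long as the total increment over each interval is at most $L$ in modulus. The excluded set has probability $O(T^{-10})$ under both laws.

*Step 1: the shape of a deep fall.* Let $\varphi(0)=0$, and let $\varphi$ have slope $-1$ on $[-2\rho,0]$ and slope $1$ elsewhere.

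For a fine grid point $t$, let $E_t$ be the event that $Y(s)-Y(t)>2r$ for some grid point $s\in[t-10,t]$. Let $A_t$ be the event that $E_t$ occurs, that no $E_{t'}$ with $t-10\le t'<t$ occurs, and that
$$\sup_{|v|\le20}|Y(t+v)-Y(t)-\varphi(v)|\le\delta.\tag{5.2}$$

By (1.2), $\varphi$ is the unique path of least energy, namely $4\rho$, with a fall of at least $2\rho$ ending at $0$. The level sets of $I_G$ are compact. So, for small $\varepsilon$, paths with a fall of at least $2r$ ending at $0$ and at distance at least $\delta$ from $\varphi$ have energy at least $4\rho+c$. By Schilder's theorem and (5.1),
$$\mathbb P(E_t\text{ occurs and (5.2) fails})\le T^{-4\rho-c+o(1)}.$$

Let $\mathcal G$ be the set of fine grid points at distance at least $T^{0.9}$ from the ends, and let $X=\sum_{t\in\mathcal G}1_{A_t}$. There are four ways in which $X$ can differ from $1_{\mathcal F}$: a fall lasting longer than 10, a fall near an end, a failure of (5.2), or two falls on disjoint intervals. By (4.3) and (5.1),
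$$\mathbb E|X-1_{\mathcal F}|\le T^{o(1)}\big(T^{-3}+T^{0.9-4r}+T^{1-4\rho-c}+T^{2-8r}\big),\tag{5.3}$$
which is negligible.

*Step 2: deep falls are not visible on the coarse grid.* Let $q_t$ be the conditional probability of $A_t$ given the coarse values of $Y$. It is a function of boundedly many coarse increments, and it is the same function under the free law.

Under the free law take two copies of $Y(s)-Y(t)$, where $t-s\le10$, which are conditionally independent given the coarse values. Their correlation is at most $10/M\le\frac13$. If both exceed $2r$, so does their average, and this has probability at most $T^{-6r}$. Hence $\mathbb Eq_t^2=O(T^{-3/2})$.

For distant $t,t'$, (5.1) bounds the covariance of $q_t$ and $q_{t'}$ by $T^{-1/3-8r+o(1)}$. So $\sum_{t\in\mathcal G}q_t$ has variance $O(T^{-1/3})$. It follows that
$$\vartheta\le2\,\mathbb E\,\big|\mathbb P(\mathcal F\mid\text{coarse values})-p\big|\le4\,\mathbb E|X-1_{\mathcal F}|+O(T^{-1/6}).$$
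This is negligible. By Theorem 4.1, $N$ and $Y^0$ can be coupled within distance $\rho$ outside a negligible event.

*Step 3: an extra gap is not visible in the sample.* Put $F=[-2\rho-\frac1{20},\frac1{20}]$. Define $\psi$ on $[-20,20]$ by $\psi=\rho$ on $F$, $\psi(\pm20)=\varphi(\pm20)$, and linear interpolation. Then $\psi$ is nondecreasing, and
$$|\psi-\varphi|\le\rho-\tfrac1{20}\ \text{ off }F,\qquad\int(\psi'-1)^2<\tfrac34.$$

Define $N_t$ as follows. On $[t-20,t+20]$ place a Poisson process of intensity $L\psi'(\cdot-t)$, conditioned to have at most $L^2$ points. Distribute the rest of the $\nu$ points uniformly outside this window.

Let $f_t$ be the density of the window configuration with respect to the free law. Under the free law, $f_t$ has mean 1 and second moment at most
$$2\exp\Big\{L\int(\psi'-1)^2\Big\}\le2T^{3/4}.$$
By (5.1), the density of $N_t$ with respect to $N$ is $f_t(1+O(T^{-1/3}))$.

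Choose $t\in\mathcal G$ with probability $\mathbb P(A_t)/\mathbb EX$. (If $\mathbb EX=0$, then $p$ is negligible and Step 2 already proves the theorem.) By (5.1) these weights are $(1+O(T^{-1/3}))/|\mathcal G|$. Each window meets boundedly many others. Using (5.1) for disjoint windows, we get, under the law of $N$,
$$\mathbb E\Big(|\mathcal G|^{-1}\sum_tf_t-1\Big)^2\le T^{-1/4+o(1)}.$$
So the resulting mixture of the $N_t$ is within $O(T^{-1/9})$ of $N$ in total variation.

*Step 4: matching the gap with the fall.* Fix $t\in\mathcal G$. We couple $N_t$ with $Y$ conditioned on $A_t$.

First draw their increments on the window, independently. W.h.p. those of $N_t$, measured from the left end, are within $\delta$ of those of $\psi$.

Given these increments, and in the original units, the values of the two paths at the left end of the window are binomial and normal. Their means differ by $O(L)$. Their variances are at least $cT^{0.9}$ and have ratio $1+O(T^{-1/3})$. By Lemma 1.2 we can couple them so that w.h.p. *the constant value of $N_t$ on $t+F$ is the integer nearest to the midrange of $Y$ on $t+F$.*

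By (5.2), the maximum of $Y$ on $t+F$ precedes its minimum. By the definition of $\Delta$, the error on $t+F$ is therefore at most $\Delta(Y)$, in the original units.

In the rescaled units, the error on the window is at most $|\psi-\varphi|+5\delta$. This is at most $\rho$ off $t+F$, and at most $5\delta$ at the two ends.

It remains to fill the two intervals outside the window. Each carries a uniform sample and a Brownian bridge. Its sample size $\nu'$ and original length $T'$ satisfy $|\nu'-T'|\le2(T'L)^{1/2}$ w.h.p. Apply Corollary 4.4 with $r'=\rho-7\delta$, together with the inequality (4.1). W.h.p. the error on these intervals is at most $\rho$.

Thus this coupling achieves the asserted bound outside probability $O(T^{-c'})$, where $c'$ depends only on $\rho$.

*Step 5: conclusion.* With probability $1-p$ use the coupling of Step 2. With probability $p$ choose $t$ as in Step 3 and use the coupling of Step 4. The asserted bound fails with negligible probability.

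The Brownian marginal differs from the law of $Y$ by a negligible amount, by (5.3). The other marginal differs from the law of $N$ by $O(pT^{-1/9})$, which is negligible too. Two maximal couplings make both marginals exact. □

We return to the original units. The next lemma is a variant, with integer levels, of classical computations for the falls of a Brownian motion with drift (Taylor (1975)).

**LEMMA 5.2.** *Uniformly in $x\in\mathbb R$,*
$$\mathbb P\big(\Delta(Y_n)\le\tfrac14\ln n+x\big)=\exp\{-(e^2-1)e^{-4x}\}+O(n^{-c}).$$

PROOF. By monotonicity we may assume $|x|\le\frac1{100}\ln n$. Put $d=\frac14\ln n+x$.

We have $\Delta(Y_n)>d$ if and only if, for some integer $k$, the path exceeds $k+d$ and later goes below $k+1-d$. Let *trial $k$* last from the first passage above $k+d$ to the first passage above $k+1+d$. Say that it is *lost* if the path goes below $k+1-d$ in between. Then $\Delta(Y_n)>d$ if and only if some trial is lost.

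For Brownian motion with constant drift $\mu>0$, a trial with $k\ge0$ is lost with probability
$$\frac{e^{2\mu}-1}{e^{4\mu d}-1}.\tag{5.4}$$
The trial in progress at time 0 has a smaller probability of being lost.

The process $Y_n$ has drift $(n-Y_n(t))/(n-t)$. W.h.p. $\sup|Y_n(t)-t|\le n^{0.55}$, and then the drift is within $n^{-1/3}$ of 1 up to time $n-n^{0.9}$. Replace the drift by 1 from the first time it leaves this range, and from time $n-n^{0.9}$ at the latest.

For the modified process, apply optional stopping to $e^{-2\mu Y}$ with $\mu=1\pm n^{-1/3}$. The conditional probability of losing a trial, given the past, lies between the two corresponding values of (5.4). Hence none of the trials $0\le k<n-2n^{0.9}$ is lost with probability
$$\exp\{-(1+O(n^{-0.1}))(e^2-1)e^{-4x}\}.$$
W.h.p. these trials end before the modification begins.

W.h.p., any other loss requires a fall exceeding $2d-1$ within the first or the last $3n^{0.9}$ units of time. By time reversal it suffices to consider the first case. Such a fall makes the path lose one of $O(n^{0.9})$ trials defined with $d-\frac12$ in place of $d$. This has probability $O(n^{0.9}e^{-4d})=O(n^{-0.06})$. □

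PROOF OF THEOREM 0.1. Take $\rho$ and $c\le\frac1{10}$ from Theorem 5.1. Divide $[0,n]$ into $m$ intervals of equal length
$$T\sim n^{1/(4\rho+c/2)}.$$
Then $m\sim T^{4\rho-1+c/2}$, so that $m\le T^{0.15}$ for large $n$.

Couple the values of $N(t)=nF_n(t/n)$ and $Y_n(t)$ at $t=T,2T,\dots$ successively. Suppose that $N(iT)=[Y_n(iT)]$ and $|Y_n(iT)-iT|\le n^{1/2}\ln n$, where $i<m-1$. The next two values are conditionally binomial and normal. Their means differ by at most 1. Their variances are of order $T$ and have ratio $1+O(T^{-1/3})$. By Lemma 1.2 we can arrange that w.h.p.
$$N(iT)=[Y_n(iT)]\quad\text{for all }i.$$

W.h.p. each interval, shifted vertically by the integer $N(iT)$, is then a block. Integer shifts do not change $\Delta$. Fill the blocks independently, using Theorem 5.1. On the exceptional event fill the intervals from their conditional laws in any way.

The probability of a failure in some block is $O(mT^{1-4\rho-c})=O(T^{-c/2})$. Therefore w.h.p.
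$$\|N-Y_n\|\le\max\{\rho\ln T,\ \Delta(Y_n)\}.$$
But $\rho\ln T\le(\frac14-c')\ln n$ for some $c'>0$. By Lemma 5.2 the maximum equals $\Delta(Y_n)$ w.h.p. Together with (0.1), this proves the theorem. □

PROOF OF THEOREM 0.2. The equality follows from Theorem 0.1 and Lemma 5.2. The inequality for arbitrary couplings follows from (0.1) and Lemma 5.2. □

The argument also applies when the right endpoint is free.

**THEOREM 5.3.** *For each $n$, a unit Poisson process $N$ and a standard Brownian motion $W$ can be coupled on $[0,n]$ so that, with $Y(t)=t+W(t)$,*
$$\mathbb P(\|N-Y\|=\Delta(Y))=1-O(n^{-c}).$$
*The conclusions of Theorem* 0.2 *hold for $\|N-Y\|$.*

PROOF. Lemma 5.2 holds for $Y$, since its drift is exactly 1. In the proof of Theorem 0.1, use the Poisson case of Lemma 1.2 at the points $iT$. Given their values at these points, the two processes have the same conditional laws as before. □
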